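# Order-Optimal Stepsize and Convergence Rate of an Asynchronous Space Decomposition Method under an Engulfing Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asynchronous space decomposition method of Tai and Tseng for constrained convex minimization in a reflexive Banach space, with delays and update gaps bounded by $B$. Suppose the objective is a sum of convex terms, each involving at most $\nu$ sets of the decomposition and each having the engulfing property with constant $\Lambda$. We show that, for every stepsize $\gamma\le 1/(12\nu B\sqrt\Lambda)$, a lower bound on the decrease available from the local subproblems yields the same rate per sweep, up to constants, as it does for the synchronous Jacobi method with that stepsize. Neither strong convexity nor a Lipschitz derivative is needed. If the terms are $\sigma$-strongly convex with $L$-Lipschitz derivatives, the admissible stepsize is proportional to $(\sigma/L)^{1/4}$ instead of $\sigma/L$. Examples in $\ell^2$ show that the stepsize bound is optimal up to an absolute factor when $\nu,B\ge3$ and $\Lambda\ge120$, and that the engulfing property cannot be dropped. Under the original assumptions of Tai and Tseng, we remove the coloring and the second stepsize restriction and improve the convergence factor. As an application, we obtain mesh-independent sublinear rates for an asynchronous two-level Schwarz method for the $p$-Laplacian.

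## 1 Introduction

A parallel iterative method that synchronizes after every step runs at the pace of its slowest processor. Asynchronous methods, which go back to Chazan and Miranker [6], let each processor continue with whatever data it holds. These data are out of date, and pieces received from different processors may have different ages, so a processor may work at a point that was never an iterate. For gradient-like methods with bounded delays, a small stepsize restores convergence [1, §7.5], and a linear rate can be proved [19]. It is then important to know how small the stepsize must be, and which property of the objective determines this.

We consider this question for the problem
$$\min_{v_i\in K_i,\ i=1,\dots,m}F\Big(\sum_{i=1}^m v_i\Big),\tag{1}$$
where $F$ is convex and $K_1,\dots,K_m$ are closed convex sets in a reflexive Banach space. Block minimization methods for (1) include domain decomposition (DD), multigrid (MG) and network relaxation methods. Tai and Tseng [17, Thm. 1] proved that their asynchronous version converges linearly if $F'$ is strongly monotone with modulus $\sigma$, satisfies a Lipschitz-type condition with constant $C_2$, and the decomposition is stable with constant $C_1$. Their stepsize must be below $\sigma/(2C_2B)$, where $B$ bounds the delays, and below the reciprocal of the number of active colors. It must also satisfy a second restriction [17, (38)]. As $B$ grows with the other constants fixed, that restriction forces $\gamma=O(B^{-8})$ and gives a factor $1-O(B^{-10})$ per $B$ time units.

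Later work has treated more general objectives and sharpened the estimates. Sun, Hannah and Yin [16] analyzed asynchronous coordinate gradient steps by means of Lyapunov functions, and Zhou et al. [21] studied the partially asynchronous proximal gradient method. Refined rates for aggregated and randomized methods are given in [5], [9]. Closest to our setting, Cannelli et al. [4] proved linear convergence for partially separable problems under an error bound. Their relaxation parameter, like that of [17], is at most proportional to a strong convexity modulus divided by a Lipschitz constant. All these analyses control the effect of delays through a Lipschitz constant. Chraibi et al. [7] use relative smoothness instead, for a different method with a master node. The synchronous theory of (1) goes further. Tai and Xu [18] and Park [14] cover degenerate problems such as the $p$-Laplacian (see also [12], [13]). We know of no corresponding rate for the asynchronous method with a fixed stepsize.

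Our contributions are the following.

1. We replace strong monotonicity and Lipschitz continuity by an affine-invariant condition: $F$ is a sum of terms that involve at most $\nu$ of the sets and have the *engulfing property* with constant $\Lambda$. For $\gamma\le1/(12\nu B\sqrt\Lambda)$, we show that a sweep of the asynchronous method satisfies essentially the descent estimate of one synchronous Jacobi step (Theorem 1). Terms with condition number $L/\sigma$ have $\Lambda\le3\sqrt{L/\sigma}$, so the stepsize scales like $(\sigma/L)^{1/4}$.

2. We show that this stepsize has the optimal order in $\nu$, $B$ and $\Lambda$ jointly, for $\nu,B\ge3$ and $\Lambda\ge120$, and that the exponent $1/4$ is optimal (Theorem 2). Moreover, any differentiable convex function on $\Re^d$ without the engulfing property generates, for each stepsize, a problem on which the method fails (Theorem 3). These examples are infinite-dimensional.

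3. Under the assumptions of [17], we obtain the factor $1-\frac{\gamma}{12}\min\{1,\sigma/(C_1^2C_2)\}$ per sweep for every $\gamma\le\sigma/(2C_2B)$, with no coloring. Thus Theorem 1 contains the theorem of [17]. This part uses a Lyapunov function of the known type in [16]; the main new argument is the one for the first item.

Applications to network flow and to partial differential equations are given in §6 and §7.

## 2 Problem Description and Assumptions

Let $V$ be a real reflexive Banach space and let $K_1,\dots,K_m\subset V$ be nonempty closed convex sets whose sum $K$ is closed. Let $F:V\to\Re$ be convex, lower semicontinuous, Gâteaux differentiable, and coercive on $K$. Fix a minimizer $\bar u$ of $F$ over $K$ and put $e(u)=F(u)-F(\bar u)$. We write $K_i^\ominus=K_i-K_i$. For $\mathbf u=(u_1,\dots,u_m)\in\mathbf K=K_1\times\dots\times K_m$, we write $u=\sum_iu_i$ and define
$$G_i(\mathbf u)=F(u)-\min_{v_i\in K_i}F(u-u_i+v_i),\qquad G(\mathbf u)=\sum_{i=1}^mG_i(\mathbf u).\tag{2}$$
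Thus $G$ is the total decrease available from the $m$ subproblems. The Bregman distance of a differentiable convex function $\phi$ is
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\phi'(y),x-y\rangle\ge0 .$$

We first recall three conditions from [17]. They are assumed only where stated. The first is strong monotonicity, with $\sigma>0$:
$$\langle F'(u)-F'(v),u-v\rangle\ge\sigma\|u-v\|^2,\qquad u,v\in K.\tag{3}$$
The second is stability of the decomposition: for each $\mathbf u\in\mathbf K$ there are $\bar u_i\in K_i$ with
$$\bar u=\sum_i\bar u_i,\qquad\sum_i\|\bar u_i-u_i\|^2\le C_1^2\|\bar u-u\|^2.\tag{4}$$
The third is that, for all $w_{ij}\in K$, $u_{ij}\in K_j^\ominus$ and $v_i\in K_i^\ominus$,
$$\sum_{i,j}\langle F'(w_{ij}+u_{ij})-F'(w_{ij}),v_i\rangle\le C_2\Big(\sum_j\max_i\|u_{ij}\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2}.\tag{5}$$

**Condition (L).** Inequalities (3) and (5) hold.

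Our alternative condition involves no norm. For $\Lambda\ge1$, we call $\phi$ *$\Lambda$-engulfing* on a convex set if
$$D_\phi(x,y)\le\Lambda\big(D_\phi(x,b)+D_\phi(y,b)\big)\tag{6}$$
for all $x,y,b$ in that set. Up to the value of the constant, this is the engulfing property of sections from the theory of the Monge–Ampère equation [2], [10]; see [3] for a convex-analytic account. Inequality (6) is preserved, with the same $\Lambda$, under sums, integrals, positive multiples, affine substitutions, and the addition of affine functions.

**Condition (E).** $F=\sum_\alpha F_\alpha$ is a finite sum of convex Gâteaux differentiable functions on $V$, each $\Lambda$-engulfing on $K$. For each $\alpha$ there is a set $I_\alpha\subset\{1,\dots,m\}$ with $1\le|I_\alpha|\le\nu$ such that
$$F_\alpha(v+h)=F_\alpha(v),\qquad v\in V,\quad h\in K_j^\ominus,\quad j\notin I_\alpha.\tag{7}$$

The integer $\nu$ is a degree of partial separability, as in [15]. If $F$ itself is engulfing, one may take a single term and $\nu=m$. In our applications, $\nu$ does not grow with the number of nodes or subdomains.

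**Proposition 1.**

*(a) If $\phi'$ is strongly monotone with modulus $\sigma$ and Lipschitz continuous with constant $L$ on a convex set, then (6) holds there with $\Lambda=3\sqrt{L/\sigma}$.*

*(b) A convex polynomial of degree $n$ satisfies (6) with $\Lambda=n^2+1$.*

*(c) For $1<p<\infty$, the function $|\xi|^p/p$ on $\Re^d$ satisfies (6) with some constant $\Lambda_p$.*

**Proof.** Put $\varphi=D_\phi(\cdot,b)\ge0$ and $S=\varphi(x)+\varphi(y)$. Then
$$D_\phi(x,y)=\varphi(x)-\varphi(y)-\langle\varphi'(y),x-y\rangle .$$

(a) We have $\|x-y\|^2\le2\|x-b\|^2+2\|y-b\|^2\le4S/\sigma$. With $\epsilon=\sqrt{\sigma/(2L)}\le1$, it follows that
$$0\le\varphi(y+\epsilon(x-y))\le\varphi(y)+\epsilon\langle\varphi'(y),x-y\rangle+S .$$
Hence $D_\phi(x,y)\le\varphi(x)+(\varphi(y)+S)/\epsilon\le2S/\epsilon\le3\sqrt{L/\sigma}\,S$.

(b) The polynomial $\theta\mapsto\varphi(y+\theta(x-y))$ maps $[0,1]$ into $[0,S]$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $n^2S$ in absolute value.

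(c) Let $W(\xi)=|\xi|^{(p-2)/2}\xi$. It is known [8, Lemma 3] that, with constants independent of $\xi$ and $h$,
$$(\phi'(\xi+h)-\phi'(\xi))\cdot h\asymp(|\xi|+|h|)^{p-2}|h|^2\asymp|W(\xi+h)-W(\xi)|^2 .$$
Apply the first equivalence to $\theta h$, divide by $\theta$, and integrate over $0<\theta<1$. Since $\theta(|\xi|+|h|)\le|\xi|+\theta|h|\le|\xi|+|h|$, this gives
$$D_\phi(\xi+h,\xi)\asymp(|\xi|+|h|)^{p-2}|h|^2 .\tag{8}$$
Thus $D_\phi(x,y)\asymp|W(x)-W(y)|^2$, and (6) follows from the triangle inequality. ■

## 3 The Asynchronous Space Decomposition Method

We use the method of [17] without change. Processor $i$ is active at the times in a set $T^i\subset\{0,1,\dots\}$. At time $t\in T^i$, it holds the value that $u_j$ had at a time $\tau^i_j(t)\ge0$, with $\tau_i^i(t)=t$. Given $\mathbf u(0)\in\mathbf K$ and $\gamma\in(0,1]$, the iterates are
$$u_i(t+1)=u_i(t)+\gamma s_i(t),\qquad s_i(t)=\begin{cases}w_i(t)-u_i(t),&t\in T^i,\\0,&t\notin T^i,\end{cases}\tag{9}$$
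where $w_i(t)$ is any minimizer of $v_i\mapsto F\big(v_i+\sum_{j\ne i}u_j(\tau^i_j(t))\big)$ over $K_i$. All iterates lie in $\mathbf K$. For $t\in T^i$, put
$$z_i(t)=\sum_ju_j(\tau_j^i(t)),\qquad g_i(t)=z_i(t)+s_i(t).$$
The optimality condition for $w_i(t)$ is
$$\langle F'(g_i(t)),v_i-w_i(t)\rangle\ge0,\qquad v_i\in K_i.\tag{10}$$

We assume partial asynchronism [1, Chap. 7]: for some integer $B\ge1$,
$$T^i\cap[t,t+B)\ne\emptyset\quad(t\ge0),\qquad t-B<\tau^i_j(t)\le t\quad(t\in T^i),\tag{11}$$
for all $i,j$. Let $t_0=0$, and let $t_{n+1}$ be the least integer for which $[t_n,t_{n+1})$ meets every $T^i$. We call these intervals *sweeps*. By (11), $t_{n+1}\le t_n+B$, so $t_n\le nB$.

Our stepsize rule is that one of the following two alternatives holds:
$$\text{(E) and }\ \gamma\le\frac1{12\,\nu B\sqrt\Lambda},\qquad\text{or}\qquad\text{(L) and }\ \gamma\le\frac{\sigma}{2C_2B}.\tag{12}$$

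**Remark 1.** The convention $\tau^i_i(t)=t$ is no restriction, because the subproblem defining $w_i(t)$ does not involve $u_i$.

**Remark 2.** The synchronous Jacobi method is the case $B=1$. If (7) holds and $\gamma\le1/\nu$, Jensen's inequality applied to each $F_\alpha$ gives
$$F(u(t+1))\le F(u(t))-\gamma G(\mathbf u(t))$$
for that method. Estimates of this kind underlie the synchronous theory [14], [18]. Our aim is an analogue for each sweep of (9).

## 4 Convergence Rate of the Asynchronous Method

Let $e_0=e(u(0))$, which we assume to be positive. We will construct a nonincreasing sequence $E(t)$ with three properties. First,
$$E(0)=e_0,\qquad e(u(t))\le E(t).\tag{13}$$
Second, for every sweep $[t,t')$ there is a time $\hat t\le t$ such that
$$E(t')\le E(t)-\frac\gamma{12}\Big(G(\mathbf u(\hat t))+E(\hat t)-e(u(\hat t))\Big).\tag{14}$$
Third, if (3) holds, then
$$\sigma\gamma^2\|s_i(t)\|^2\le8E(t)\qquad\text{for all }i,t.\tag{15}$$

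Under (E), we treat each term $F_\alpha$ separately and list the updates that affect it one at a time. This leads to the following scheme. Let $N\ge1$ be an integer, and for $k\ge1$ let
$$M_k\subset\{l:\max(0,k-N)<l<k\}$$
be the set of earlier updates that update $k$ has missed. Given $y_0,s_1,s_2,\ldots\in V$, put $g_0=y_0$ and
$$y_k=y_{k-1}+\gamma s_k,\qquad z_k=y_{k-1}-\gamma\sum_{l\in M_k}s_l,\qquad g_k=z_k+s_k.\tag{16}$$
Write $\eta=\gamma N$ and $\rho=1-2\gamma$.

The first lemma shows that $y_k$ is a convex combination of the points $g_l$, and that $z_k$ is an affine combination whose negative weights total at most $3\eta^2$. Its proof resembles the nonoscillation arguments for delay difference equations [11].

**Lemma 1** (Weight Estimate). *Let $\eta\le1/12$. There are numbers $Q_{kl}>0$ $(0\le l\le k)$ and $P_{kl}$ $(0\le l<k)$ such that*
$$y_k=\sum_lQ_{kl}g_l,\qquad z_k=\sum_lP_{kl}g_l,\qquad\sum_lQ_{kl}=\sum_lP_{kl}=1 .$$
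*They satisfy $Q_{00}=1$, $Q_{kk}=\gamma$ for $k\ge1$, and, for $l<k$,*
$$Q_{kl}=Q_{k-1,l}-\gamma P_{kl}\ge\rho\,Q_{k-1,l},\tag{17}$$
$$P_{kl}\ge(1-2\eta)Q_{k-1,l}\quad(l\notin M_k),\qquad P_{kl}\ge-3\eta\gamma\quad(l\in M_k).\tag{18}$$

**Proof.** Define the numbers recursively by the stated diagonal values, the equality in (17), and
$$P_{kl}=Q_{k-1,l}-\gamma\,\mathbf 1_{\{l\in M_k\}}+\gamma\sum_{j\in M_k,\ j>l}P_{jl}.$$
Since $s_j=g_j-z_j$, the two representations and the row sums follow from (16) by induction.

Fix $l$. We prove by induction on $k>l$ that $Q_{k-1,l}>0$ and
$$\big|P_{kl}-\mathbf 1_{\{l\notin M_k\}}Q_{k-1,l}\big|\le2\eta\,Q_{k-1,l}.\tag{19}$$
Suppose this is known for all indices $j$ with $l<j<k$. Then $|P_{jl}|\le(1+2\eta)Q_{j-1,l}$, and so $Q_{jl}\ge\rho Q_{j-1,l}>0$, for these $j$. Since $\rho^N\ge1-2\eta$, we obtain
$$\Sigma:=\gamma\sum_{\max(l,k-N)<j<k}|P_{jl}|\le\eta\,\frac{1+2\eta}{1-2\eta}\,Q_{k-1,l}\le2\eta\,Q_{k-1,l}.$$
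If $l\notin M_k$, then $|P_{kl}-Q_{k-1,l}|\le\Sigma$. If $l\in M_k$, then $l>\max(0,k-N)$ and
$$Q_{k-1,l}=\gamma-\gamma\sum_{l<j<k}P_{jl},\qquad P_{kl}=-\gamma\sum_{l<j<k,\ j\notin M_k}P_{jl},$$
so $|P_{kl}|\le\Sigma$. This proves (19), and with it (17) and the first part of (18).

When $l\in M_k$, we also have $Q_{k-1,l}\le\gamma+\Sigma$. Hence $Q_{k-1,l}\le\gamma/(1-2\eta)\le6\gamma/5$, and (19) gives the second part of (18). ■

The next lemma uses (6) to absorb the negative weights. This costs a factor $\Lambda$, which is why the stepsize condition concerns $\eta^2\Lambda$. The starting identity (21) is related to the inequalities for monotone nonlinearities in [20].

We call $n$ *admissible for $k$* if $\max(0,k-2N)\le n<k$ and every element of $M_k$ exceeds $n$. The index $\max(0,k-N)$ is always admissible.

**Lemma 2** (Local Descent Estimate). *Let $\phi$ be $\Lambda$-engulfing on a convex set containing all $y_k$ and $g_k$, and let $\eta\sqrt\Lambda\le1/12$. There are numbers $\Psi_k\ge\phi(y_k)$, with $\Psi_0=\phi(y_0)$, such that, for every $k\ge1$ and every $n$ admissible for $k$,*
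$$\Psi_k-\Psi_{k-1}\le\gamma\langle\phi'(g_k),s_k\rangle-\frac{2\gamma}5\Big(\Psi_n-\phi(y_n)+D_\phi(y_n,g_k)\Big).\tag{20}$$

**Proof.** Write $D=D_\phi$ and define
$$\Phi_k=\sum_lQ_{kl}\phi(g_l),\qquad J_k=\Phi_k-\phi(y_k)=\sum_lQ_{kl}D(g_l,y_k)\ge0 .$$
By (17), together with $\sum_lP_{kl}=1$ and $\sum_lP_{kl}g_l=g_k-s_k$,
$$\Phi_k-\Phi_{k-1}=\gamma\Big(\phi(g_k)-\sum_lP_{kl}\phi(g_l)\Big)=\gamma\langle\phi'(g_k),s_k\rangle-\gamma\sum_lP_{kl}D(g_l,g_k).\tag{21}$$
By (18), the last sum is at least $R_k^+-R_k^-$, where
$$R_k^+=\sum_{l<k,\ l\notin M_k}P_{kl}D(g_l,g_k),\qquad R_k^-=3\eta\gamma\sum_{l\in M_k}D(g_l,g_k).$$

We first bound $R_k^+$ from below. All its terms are nonnegative. If $n$ is admissible and $l\le n$, then (17) and (18) give
$$P_{kl}\ge(1-2\eta)\rho^{2N}Q_{nl}\ge(1-2\eta)(1-4\eta)Q_{nl}\ge\tfrac12Q_{nl}.$$
Therefore
$$R_k^+\ge\frac12\sum_{l\le n}Q_{nl}D(g_l,g_k)=\frac12\big(J_n+D(y_n,g_k)\big).\tag{22}$$

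Next we bound a discounted sum of the $R_j^-$. Put $\Delta_k=0$ for $k\le0$, and $\Delta_k=\rho\Delta_{k-1}+\gamma R_k^-$ for $k\ge1$. For $1\le j\le k$ and $l\in M_j$, (17) gives
$$\gamma\rho^{k-j}\le Q_{kj},\qquad\gamma\rho^{k-j}\le\rho^{-N}Q_{kl}\le\tfrac65Q_{kl}.$$
Applying (6) with $b=y_k$, we obtain
$$\begin{aligned}\Delta_k&=3\eta\gamma\sum_{j=1}^k\sum_{l\in M_j}\gamma\rho^{k-j}D(g_l,g_j)\\&\le3\eta\gamma\Lambda\sum_{j=1}^k\sum_{l\in M_j}\Big(\tfrac65Q_{kl}D(g_l,y_k)+Q_{kj}D(g_j,y_k)\Big).\end{aligned}$$
Each $M_j$ has fewer than $N$ elements, and each $l$ belongs to fewer than $N$ of the sets $M_j$. Hence
$$\Delta_k\le\tfrac{33}5\eta^2\Lambda J_k\le\tfrac1{20}J_k .\tag{23}$$

Now define
$$\Psi_k=\Phi_k-\Delta_k-2\gamma\sum_{k-N<j<k}\Delta_j .$$
In this sum, $\Delta_j\le\rho^{-N}\Delta_k\le\frac65\Delta_k$. Thus $0\le\Phi_k-\Psi_k\le\frac65\Delta_k\le J_k$, which means $\phi(y_k)\le\Psi_k\le\Phi_k$. Also $\Psi_0=\phi(y_0)$. Since $\Delta_k-\Delta_{k-1}=\gamma R_k^--2\gamma\Delta_{k-1}$, identity (21) yields
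$$\Psi_k-\Psi_{k-1}\le\gamma\langle\phi'(g_k),s_k\rangle-\gamma R_k^++2\gamma\Delta_{k-N}.$$
By (23) and (22) with the index $\max(0,k-N)$, we have $2\Delta_{k-N}\le R_k^+/5$. To the remaining term $-\frac45\gamma R_k^+$, apply (22) with the given $n$ and use $J_n\ge\Psi_n-\phi(y_n)$. This gives (20). ■

**Lemma 3** (Descent Estimate under (E)). *Under the first alternative of (12), there is a nonincreasing sequence $E(t)$ satisfying (13)–(15).*

**Proof.** Order all updates $(i,t)$, $t\in T^i$, by time, and break ties by $i$. Fix $\alpha$ and number the updates with $i\in I_\alpha$ as $k=1,2,\dots$ in this order. If update $k$ is $(i,t)$, put $s_k=s_i(t)$, and let $M_k$ consist of the earlier updates $(j,r)$ in this list with $r\ge\tau^i_j(t)$. At most $\nu$ listed updates occur at any one time. By (11), we are therefore in the setting of (16), with $N=\nu B$ and $y_0=u(0)$.

Here
$$z_k=\sum_{j\in I_\alpha}u_j(\tau_j^i(t))+\sum_{j\notin I_\alpha}u_j(0),$$
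and $y_k,g_k\in K$. Let $k_\alpha(t)$ be the number of listed updates before time $t$. The differences $g_k-g_i(t)$ and $y_{k_\alpha(t)}-u(t)$ lie in $\sum_{j\notin I_\alpha}K_j^\ominus$. By (7), such translations change neither $F_\alpha$ nor $F_\alpha'$.

Let $\Psi^\alpha_k$ be the sequence of Lemma 2 for $\phi=F_\alpha$, and define
$$\epsilon_\alpha(t)=\Psi^\alpha_{k_\alpha(t)}-F_\alpha(u(t))\ge0,\qquad E(t)=\sum_\alpha\Psi^\alpha_{k_\alpha(t)}-F(\bar u)=e(u(t))+\sum_\alpha\epsilon_\alpha(t).$$
Then (13) holds.

An update $(i,r)$ advances by one step exactly those sequences $\Psi^\alpha$ with $\alpha\in A_i:=\{\alpha:i\in I_\alpha\}$. For $\alpha\notin A_i$, the derivative $F_\alpha'$ vanishes on $K_i^\ominus$. By (20) and (10), the update thus changes the sum of the $\Psi^\alpha$ by at most
$$\gamma\langle F'(g_i(r)),s_i(r)\rangle\le0 .$$
Hence $E$ is nonincreasing. For the same reason, $e\le E(t)$ at each intermediate point $u(t)+\gamma\sum_{j\le i}s_j(t)$. Under (3), these points lie within $\sqrt{2E(t)/\sigma}$ of $\bar u$, and (15) follows.

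It remains to prove (14). Let $[t,t')$ be a sweep and put $\hat t=\max(0,t-B+1)$. Fix $i$, choose $r\in T^i\cap[t,t')$, and write $g=g_i(r)$. Every update before time $\hat t$ has been seen by $(i,r)$, and $r-\hat t+1\le2B$. So for $\alpha\in A_i$, the index $k_\alpha(\hat t)$ is admissible for this update. Define the affine function
$$\lambda(v)=\langle F'(g),v-w_i(r)\rangle,$$
which is nonnegative on $K_i$ by (10). By (20), the update lowers the sum of the $\Psi^\alpha$ by at least
$$\gamma\lambda(u_i(r))+\frac{2\gamma}5\sum_{\alpha\in A_i}\Big(\epsilon_\alpha(\hat t)+D_{F_\alpha}(u(\hat t),g)\Big).\tag{24}$$

By (9), $\lambda(u_i(\tau+1))\ge(1-\gamma)\lambda(u_i(\tau))$ for every $\tau$. Therefore
$$\lambda(u_i(r))\ge(1-2\gamma B)\lambda(u_i(\hat t))\ge\tfrac25\lambda(u_i(\hat t)).$$
Moreover, for $v\in K_i$ and $h=v-u_i(\hat t)$, (7) gives
$$\begin{aligned}F(u(\hat t))-F(u(\hat t)+h)&=\sum_{\alpha\in A_i}\Big(D_{F_\alpha}(u(\hat t),g)-D_{F_\alpha}(u(\hat t)+h,g)\Big)+\lambda(u_i(\hat t))-\lambda(v)\\&\le\sum_{\alpha\in A_i}D_{F_\alpha}(u(\hat t),g)+\lambda(u_i(\hat t)).\end{aligned}$$
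Maximizing over $v$ shows that (24) is at least
$$\frac{2\gamma}5\Big(G_i(\mathbf u(\hat t))+\sum_{\alpha\in A_i}\epsilon_\alpha(\hat t)\Big).$$
Now sum over $i$. Every $\alpha$ lies in some $A_i$, and the other updates in the sweep cause no increase. This gives (14), with $2/5$ in place of $1/12$. ■

For Condition (L), we use a weighted sum of recent steps, as in [16].

**Lemma 4** (Descent Estimate under (L)). *Under the second alternative of (12), there is a nonincreasing sequence $E(t)$ satisfying (13)–(15).*

**Proof.** Let $\mathbf x^i,\mathbf y^i\in\mathbf K$ have sums $x^i,y^i$, and suppose $\|x^i_j-y^i_j\|\le\delta_j$ for all $i,j$. Changing one component at a time and applying (5), as in [17], gives
$$\sum_i\langle F'(x^i)-F'(y^i),v_i\rangle\le C_2\Big(\sum_j\delta_j^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2},\qquad v_i\in K_i^\ominus.\tag{25}$$
Since $e_0>0$, some $K_i$ contains two points. Then (3) and (5) imply $C_2\ge\sigma$, so $\gamma B\le1/2$.

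Put $d_i(t)=-\langle F'(z_i(t)),s_i(t)\rangle$ for $t\in T^i$, and $d_i(t)=0$ otherwise. Define
$$d(t)=\sum_id_i(t),\qquad\bar d(t)=\frac1B\sum_{k=1}^{B-1}d(t-k),\qquad a(t)=\Big(\sum_i\|s_i(t)\|^2\Big)^{1/2},$$
with $d$ and $a$ equal to zero at negative times. By (10) and (3), $d_i(t)\ge\sigma\|s_i(t)\|^2$, so $d(t)\ge\sigma a(t)^2$. Convexity, (25) and Minkowski's inequality yield
$$\begin{aligned}F(u(t+1))-F(u(t))&\le\gamma\sum_i\langle F'(u(t+1)),s_i(t)\rangle\\&\le-\gamma d(t)+\gamma^2C_2\,a(t)\sum_{k=0}^{B-1}a(t-k)\\&\le-\gamma d(t)+\frac{\gamma(B+1)}{4B}d(t)+\frac\gamma4\bar d(t).\end{aligned}$$
Define
$$E(t)=e(u(t))+\frac\gamma{2B}\sum_{k=1}^{B-1}(B-k)\,d(t-k).$$
From $t$ to $t+1$, the second term changes by $\frac{\gamma(B-1)}{2B}d(t)-\frac\gamma2\bar d(t)$. Hence
$$E(t+1)\le E(t)-\frac\gamma4\big(d(t)+\bar d(t)\big),\qquad0\le E(t)-e(u(t))\le\bar d(t).\tag{26}$$
This gives monotonicity, (13) and (15).

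Let $[t,t')$ be a sweep and let $r_i$ be its first element in $T^i$, so that $u_i(r_i)=u_i(t)$. Let $u_i(t)+v_i$ attain the minimum in (2) at $\mathbf u(t)$, and write $G=G(\mathbf u(t))$. By (3), $\sum_i\|v_i\|^2\le2G/\sigma$. By the minimality of $w_i(r_i)$ and convexity,
$$F(z_i(r_i))-F(z_i(r_i)+v_i)\le F(z_i(r_i))-F(g_i(r_i))\le d_i(r_i).$$
Using (25), we obtain
$$\begin{aligned}G&\le\sum_id_i(r_i)+\int_0^1\sum_i\langle F'(z_i(r_i)+\theta v_i)-F'(u(t)+\theta v_i),v_i\rangle\,d\theta\\&\le\sum_{r=t}^{t'-1}d(r)+\gamma C_2\sqrt{2G/\sigma}\sum_{r=t-B+1}^{t'-1}a(r)\\&\le\sum_{r=t}^{t'-1}d(r)+\frac G2+\frac1{2B}\sum_{r=t-B+1}^{t'-1}d(r).\end{aligned}$$
The last step uses Young's inequality, the Cauchy–Schwarz inequality for at most $2B$ terms, and $\gamma C_2\le\sigma/(2B)$. Thus $G\le3\sum_{r=t}^{t'-1}d(r)+\bar d(t)$. By (26),
$$G+E(t)-e(u(t))\le3\sum_{r=t}^{t'-1}\big(d(r)+\bar d(r)\big)\le\frac{12}\gamma\big(E(t)-E(t')\big),$$
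which is (14) with $\hat t=t$. ■

To turn (14) into a rate, we need constants $\mu\in(0,1]$ and $\beta\ge0$ such that
$$G(\mathbf u)\ge\mu\,e(u)\big(e(u)/e_0\big)^\beta\qquad\text{for all }\mathbf u\in\mathbf K\text{ with }e(u)\le e_0 .\tag{27}$$
This inequality does not involve the method. Parts (a) and (b) of the next lemma are standard in the synchronous theory (cf. [12], [14]).

**Lemma 5** (Optimality Gap Estimate).

*(a) Assume (3) and (4). Assume also that $D_F(u+h,u)\le\frac L2\|h\|^2$ whenever $u,u+h\in K$ and $h$ lies in some $K_i^\ominus$; under (5), this holds with $L=C_2$. Then (27) holds with $\beta=0$ and $\mu=\min\{1,\sigma/(LC_1^2)\}$.*

*(b) Let $C>0$, $q>1$ and $0\le\kappa\le1$. Suppose that for each $\mathbf u\in\mathbf K$ with $e(u)\le e_0$ there are $\bar u_i\in K_i$ with sum $\bar u$ such that*
$$\sum_iD_F\big(u+\theta(\bar u_i-u_i),u\big)\le C\theta^qe(u)^\kappa,\qquad0\le\theta\le1.\tag{28}$$
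*Then (27) holds with $\beta=\frac{1-\kappa}{q-1}$ and $\mu=\frac12\min\{1,e_0^\beta(2C)^{-1/(q-1)}\}$.*

*(c) Assume (E), (3), (4), and that $F$ is bounded on bounded subsets of $V$. Then (27) holds with $\beta=\Lambda$ and some $\mu>0$.*

**Proof.** Put $h_i=\bar u_i-u_i$. Testing (2) with $v_i=u_i+\theta h_i$, $0\le\theta\le1$, gives
$$G(\mathbf u)\ge\theta\big(e(u)+D_F(\bar u,u)\big)-\sum_iD_F(u+\theta h_i,u).$$

In case (a), take $\theta=\mu$. The last sum is at most $\frac12L\theta^2C_1^2\|\bar u-u\|^2\le\theta D_F(\bar u,u)$. The assertion about (5) follows by keeping a single diagonal term in (5) and integrating.

In case (b), take $\theta=2\mu(e(u)/e_0)^\beta$. The last sum is then at most $\theta e(u)/2$.

In case (c), put $\varphi(\theta)=D_F(u+\theta h_i,u)$. Inequality (6) for $F$, with $x=b=u+\theta h_i$ and $y=u$, reads $\varphi\le\Lambda(\theta\varphi'-\varphi)$. Hence $\theta^{-1-1/\Lambda}\varphi(\theta)$ is nondecreasing, and $\varphi(\theta)\le\theta^{1+1/\Lambda}\varphi(1)$. By (3) and (4), $u$ and $h_i$ range over bounded sets. A convex function that is bounded on bounded sets has a derivative with the same property, so $\varphi(1)$ is bounded. Thus (28) holds with $q=1+1/\Lambda$ and $\kappa=0$. ■

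We now combine the lemmas. Assume (27) and put
$$\psi(x)=\frac{\mu\,x^{1+\beta}}{(1+\beta)e_0^\beta},$$
so that $0\le\psi'\le1$ on $[0,e_0]$. For the sweep $[t_n,t_{n+1})$, the bracket in (14) is at least
$$\psi(e(u(\hat t)))+E(\hat t)-e(u(\hat t))\ge\psi(E(\hat t))\ge\psi(E(t_n)).$$
Hence $\varepsilon_n=E(t_n)/e_0$ satisfies
$$\varepsilon_0=1,\qquad\varepsilon_{n+1}\le\varepsilon_n(1-c\,\varepsilon_n^\beta),\qquad c=\frac{\gamma\mu}{12(1+\beta)}.$$
If $\beta=0$, then $\varepsilon_n\le(1-c)^n$. If $\beta>0$, then $(1-x)^{-\beta}\ge1+\beta x$ gives $\varepsilon_{n+1}^{-\beta}\ge\varepsilon_n^{-\beta}+\beta c$ as long as $\varepsilon_{n+1}>0$. Finally, if $\beta=0$ and (3) holds, then (15) and $t_n\le nB$ show that $\|s_i(t)\|$ decays geometrically, so each $u_i(t)$ is a Cauchy sequence. We have proved the following theorem.

**Theorem 1.** *Let $\mathbf u(t)$ be generated by the method (9), (11) for the problem of §2, and let either alternative of (12) hold. Then $F(u(t))\le F(u(0))$ for all $t$. If (27) holds, then for all $t\ge t_n$, and in particular for all $t\ge nB$,*
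$$F(u(t))-F(\bar u)\le\begin{cases}e_0\Big(1-\dfrac{\gamma\mu}{12}\Big)^n,&\beta=0,\\[3mm]e_0\Big(1+\dfrac{\beta\gamma\mu\,n}{12(1+\beta)}\Big)^{-1/\beta},&\beta>0.\end{cases}$$
*Under the assumptions of Lemma 5(a), the first bound holds with $\mu=\min\{1,\sigma/(LC_1^2)\}$, $u(t)$ converges strongly to $\bar u$, and each $u_i(t)$ converges strongly. This includes the case in which only (3)–(5) are assumed, with $L=C_2$ and any $\gamma\le\sigma/(2C_2B)$.*

**Remark 3.** Suppose each $F_\alpha$ is built, by the operations listed after (6), from functions as in Proposition 1(a) with condition number at most $L/\sigma$. Then the first alternative of (12) is satisfied whenever
$$\gamma\le\frac1{21\,\nu B}\Big(\frac\sigma L\Big)^{1/4}.\tag{29}$$

**Remark 4.** In the linear case, the factor per sweep is optimal apart from the constant $12$. Let $F(v)=\frac12\|v\|^2$ on a Euclidean space that is the sum of subspaces $K_i$, with orthogonal projections $\Pi_i$. Suppose the least eigenvalue $\mu$ of $\sum_i\Pi_i$ is at most $1$. Then (27) holds with this $\mu$ and $\beta=0$. The Jacobi method started at a corresponding eigenvector gives $e(u(t_n))=(1-\gamma\mu)^{2n}e_0$.

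## 5 Sharpness of the Stepsize and of the Engulfing Condition

Both results of this section use one construction. Let $h:\Re\to\Re$ be convex and differentiable, with $h(0)=0$ and $h'(\xi)=O(|\xi|)$ as $\xi\to0$. Then $h\ge0$. For $A>0$ and $x=(x_0,x_1,\dots)\in\ell^2$, define
$$F(x)=\sum_{k\ge0}\Big[\tfrac12x_{2k}^2+\tfrac12(x_{2k+1}-x_{2k})^2+h\big(A(x_{2k+1}-x_{2k})-x_{2k+2}\big)\Big].\tag{30}$$
On each bounded interval, $|h'(\xi)|\le C|\xi|$. Hence $F$ is continuous, Gâteaux differentiable and bounded on bounded sets. Its minimizer is $0$. The Hessian of its quadratic part has eigenvalues $(3\pm\sqrt5)/2$, so (3) holds with $\sigma=1/3$.

Let $X_n$ be the subspace of sequences supported on indices congruent to $n$ modulo $3$. Take $m=3c$ and $K_i=X_i$, so that the processors form three classes of size $c$. Then (4) holds with $C_1=1$: split the $X_n$-component of $\bar u-u$ equally among the processors of class $n$.

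Let $b\ge1$ be an integer with $3b\le B$. For $n=2,3,\dots$, *phase $n$* consists of the times in $[(n-2)b,(n-1)b)$. During phase $n$, exactly the processors of class $n$ are active, and they update at every time. They read classes $n$ and $n-1$ without delay, and they read class $n-2$ as it was at time $\max\{0,(n-4)b\}$. This schedule satisfies (11). We start from $u(0)=(0,1,0,0,\dots)$.

Define
$$\theta=1-(1-c\gamma)^b,\qquad\omega(a)=\operatorname*{argmin}_{\xi\in\Re}\big\{\xi^2+h(Aa-\xi)+h(-A\xi)\big\}.$$

**Lemma 6** (Propagation). *At the end of phase $n$, the coordinates of $u$ with index above $n$ vanish, and coordinate $n$ equals $a_n$, where*
$$a_1=1,\qquad a_{2k}=\theta\,\omega(a_{2k-1}),\qquad a_{2k+1}=\theta\,a_{2k}.$$

**Proof.** Regard time $0$ as the end of phase $1$, and use induction on $n$. Each summand of (30) contains exactly one coordinate from each class, so minimization over $X_n$ decouples into scalar problems. The values read from the other two classes are constant during phase $n$, and hence so are the scalar minimizers. Each time step moves the coordinates in class $n$ by the fraction $c\gamma$ toward these minimizers. The whole phase therefore moves them by the fraction $\theta$.

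For an index $j\ge n+3$ in class $n$, all neighboring coordinates are read as zero, so the minimizer is zero. For index $n$, the processors read $x_{n-1}=a_{n-1}$ and $x_{n+1}=x_{n+2}=0$.

If $n$ is odd, the scalar objective is $\frac12(\xi-a_{n-1})^2+h(A(\xi-a_{n-1}))$, with minimizer $a_{n-1}$.

If $n$ is even, the objective also involves $x_{n-2}$, which is read as $0$. For $n=2$ this is its initial value, and for $n\ge4$ it is its value at the end of phase $n-3$. The minimizer is therefore $\omega(a_{n-1})$. ■

**Theorem 2.** *Let $B\ge3$ and $\Lambda\ge120$, and let $\nu$ be a positive multiple of $3$. There is a problem on $\ell^2$ with $m=\nu$ subspaces that satisfies (3), (4) with $C_1=1$, and (E), and whose derivative is $L$-Lipschitz with $3\sqrt{L/\sigma}=\Lambda$, with the following property. For every $\gamma\in(0,1]$ with*
$$\gamma\ge\frac{160}{\nu B\sqrt\Lambda},$$
*there are a starting point and a schedule satisfying (11) for which $u(t)$ is unbounded.*

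**Proof.** In (30), take $h(\xi)=\frac12\max(\xi,0)^2$ and $A=\Lambda/9$. The Lipschitz constant of $F'$ is at most $3+(\sqrt2A+1)^2\le3A^2=:L$. With $\sigma=1/3$, we have $3\sqrt{L/\sigma}=\Lambda$. By Proposition 1(a), Condition (E) holds with a single term.

For $a>0$ we have $\omega(a)=Aa/3$, so Lemma 6 gives $a_{2k+1}=(\theta^2\Lambda/27)^k$ when $\theta>0$.

Here $c=\nu/3$. If $c\gamma>1$, take $b=1$, so that $\theta>1$. Otherwise take $b=\lfloor B/3\rfloor\ge B/5$, so that $\theta\ge1-\exp(-c\gamma b)\ge\frac12\min\{1,c\gamma b\}$. In both cases $\theta\ge\min\{1/2,\gamma\nu B/30\}$, and
$$\theta^2\Lambda\ge\min\{30,(16/3)^2\}>27 .$$
Thus $a_{2k+1}\to\infty$. ■

Any $\nu\ge3$ can be rounded down to a multiple of $3$ at the cost of a factor less than $2$. So in the stated range, the first bound in (12) and the bound (29) are optimal up to absolute factors.

The next theorem shows that no differentiable convex function outside the engulfing class can be admitted as a building block with a uniform stepsize. Its first step is a one-dimensional form of the known relation between balanced sections and engulfing [10].

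**Theorem 3.** *Let $\phi:\Re^d\to\Re$ be convex and differentiable. Consider the problems (30) in which $h(\xi)$ is a positive multiple of $\phi(y+\xi v)$ plus an affine function, for some $y,v\in\Re^d$, and let $m=B=3$. The following are equivalent:*

*(i) $\phi$ is $\Lambda$-engulfing on $\Re^d$ for some $\Lambda$.*

*(ii) There is $\gamma\in(0,1]$ such that $u(t)$ converges strongly to $\bar u$ for all these problems, all starting points, and all schedules satisfying (11).*

**Proof.** Assume (i). By Proposition 1(b) and the invariance properties of (6), each such $F$ is $\max(\Lambda,5)$-engulfing. Then Theorem 1, Lemma 5(c) and (3) give (ii).

For the converse, we first show that $\phi$ is engulfing if, for some $R>0$,
$$D_\phi(y+v,y)\le D_\phi(y-Rv,y)\qquad\text{for all }y,v.\tag{31}$$
Given $x,y$ with midpoint $b_0$, put $\varphi(\xi)=D_\phi(b_0+\xi(y-b_0),b_0)$. Let $\delta=1/(2R+1)$ and $\xi_0=1-\delta=2R\delta$. Applying (31) along this line, at $\xi_0$ with increment $2\delta$, gives
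$$\delta\big(\varphi'(1)-\varphi'(\xi_0)\big)\le D_\varphi(\xi_0+2\delta,\xi_0)\le D_\varphi(0,\xi_0)\le\xi_0\varphi'(\xi_0).$$
Hence $\delta\varphi'(1)\le\varphi'(\xi_0)\le\varphi(1)/\delta$, and
$$D_\phi(x,y)=\varphi(-1)-\varphi(1)+2\varphi'(1)\le2\delta^{-2}\big(\varphi(-1)+\varphi(1)\big).$$
For any point $b$, we have $D_\phi(x,b)+D_\phi(y,b)=\varphi(-1)+\varphi(1)+2D_\phi(b_0,b)$. So (6) holds.

Now suppose (i) fails. Fix $\gamma\in(0,1]$ and put $\lambda=\gamma^{-2}$. Then (31) fails for $R=6\lambda$ at some $y,v$. Since $\phi'$ is continuous, it still fails after a small shift of $y$ in the direction $v$. Since monotone functions are differentiable almost everywhere, we may assume that $\xi\mapsto\phi'(y+\xi v)\cdot v$ is differentiable at $0$. Define
$$h_0(\xi)=\frac{D_\phi(y+\xi v,y)}{D_\phi(y+v,y)}.$$
Then $h_0\ge0$, $h_0(0)=0$, $h_0'(\xi)=O(|\xi|)$, $h_0(1)=1$ and $h_0(-6\lambda)<1$. By convexity, $h_0'(1)\ge1$ and $-h_0'(-2\lambda)\le1/(4\lambda)$.

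Take $h(\xi)=4\lambda^2h_0(\xi/\lambda)$ and $A=2\lambda$ in (30), and use phases of length one, so that $\theta=\gamma$. At $\xi=\lambda$, the function defining $\omega(1)$ has derivative
$$2\lambda-4\lambda h_0'(1)-8\lambda^2h_0'(-2\lambda)\le0 .$$
Hence $\omega(1)\ge\lambda$. The derivative of the function defining $\omega(a)$ is nonincreasing in $a$, so $\omega$ is nondecreasing. Lemma 6 and induction now give $a_{2k+1}=\gamma^2\omega(a_{2k-1})\ge1$ for all $k\ge1$. Thus $u(t)$ does not converge strongly to $\bar u=0$, and (ii) fails. ■

**Remark 5.** Restricting (30) to the coordinates $x_0,\dots,x_n$ leaves the phases up to $n$ unchanged. So in finite dimensions these examples exclude any rate estimate that is independent of the dimension. We do not claim divergence in a fixed finite dimension.

## 6 Applications to Convex Programming

Consider the dual of a separable network flow problem, in the form of [17, §6.2]:
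$$F(u)=\sum_j\big(f_j(u^j)-\bar x_ju^j\big).$$
Here $u^j$ is the component of $u$ on arc $j$, $f_j$ is the conjugate of the arc cost, and $\bar x$ is a feasible flow. The set $K_i$ is spanned by row $i$ of the node-arc incidence matrix. Each term involves only the two end nodes of its arc, so $\nu=2$.

Suppose $f_j'$ is strongly monotone with modulus $\sigma_j$ and Lipschitz continuous with constant $L_j$. Condition (4) holds because the $K_i$ are subspaces of a finite-dimensional space. By Theorem 1 and (29), asynchronous relaxation converges linearly for
$$\gamma\le\frac1{42B}\min_j\Big(\frac{\sigma_j}{L_j}\Big)^{1/4}.$$
This range is independent of the size of the network, the node degrees, and the relative scales of the arc costs. The range for which [17] gives a linear rate depends on all three.

## 7 Applications to Partial Differential Equations

Let $\Omega\subset\Re^d$ be a bounded Lipschitz domain, let $V$ be a Sobolev space on $\Omega$, let $f\in V'$, and consider
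$$F(v)=\int_\Omega\phi(x,v,\nabla v)\,dx-\langle f,v\rangle .$$
Suppose each $K_i$ is a closed subspace of functions that vanish outside a set $\Omega_i$, and almost every point of $\Omega$ lies in at least one and at most $\nu$ of the $\Omega_i$. Partition $\Omega$ according to which of the $\Omega_i$ contain a point, and split $F$ accordingly. (For the linear term, represent $\langle f,v\rangle$ as $\int_\Omega(f_0v+f_1\cdot\nabla v)\,dx$.) In the examples below, the pieces are Gâteaux differentiable, so (E) holds whenever $\phi(x,\cdot,\cdot)$ is $\Lambda$-engulfing for almost every $x$.

### 7.1 Domain decomposition methods

For the two-level overlapping method with $n_c$ subdomain colors, we may take $\nu=n_c+1$. We use $V=W_0^{1,p}(\Omega)$ with $\|v\|=\|\nabla v\|_{L^p}$, and assume that every $v\in K$ has a splitting
$$v=\sum_iv_i,\qquad v_i\in K_i,\qquad\sum_i\|v_i\|^p\le C_0\|v\|^p.\tag{32}$$
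For piecewise linear elements on nested quasi-uniform triangulations of a polygon, with coarse mesh size $H$ and overlap $\delta$, (32) holds with $C_0\le C(1+(H/\delta)^{p-1})$, where $C$ is independent of the mesh parameters ([18, Lemma 4.1]; see also [13, Lemma 2.1]).

**Corollary 1.** *Let $F(v)=\frac1p\|v\|^p-\langle f,v\rangle$ with $1<p<\infty$ and $p\ne2$. Assume (11), (32) and $\gamma\le1/(12\nu B\sqrt{\Lambda_p})$. Then, for $n\ge1$ and $t\ge t_n$,*
$$F(u(t))-F(\bar u)\le\begin{cases}C(\gamma n)^{-p/(p-2)},&p>2,\\ C(\gamma n)^{-2(p-1)/(2-p)},&p<2,\end{cases}$$
*where $C$ depends only on $p$, $d$, $\nu$, $C_0$, $\|f\|_{V'}$ and an upper bound for $F(u(0))$.*

**Proof.** Below, $C$ denotes constants with the stated dependence. Both $e_0$ and the norms of all $u\in K$ with $e(u)\le e_0$ are at most $C$. For such a $u$, split $v=\bar u-u$ as in (32) and put $\bar u_i=u_i+v_i$. Since $K$ is a subspace, $e(u)=D_F(u,\bar u)$.

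Let $p>2$. By (8), $\|v\|^p\le Ce(u)$. By (8) and Hölder's inequality,
$$\begin{aligned}\sum_iD_F(u+\theta v_i,u)&\le C\theta^2\sum_i\int_{\Omega_i}(|\nabla u|+|\nabla v_i|)^{p-2}|\nabla v_i|^2\,dx\\&\le C\theta^2\Big(\nu\|u\|^p+\sum_i\|v_i\|^p\Big)^{1-2/p}\Big(\sum_i\|v_i\|^p\Big)^{2/p}\le C\theta^2e(u)^{2/p}.\end{aligned}$$

Let $p<2$, and put $\Theta=|\nabla\bar u|+|\nabla v|$. By Hölder's inequality and (8),
$$\|v\|^p\le\Big(\int_\Omega\Theta^{p-2}|\nabla v|^2\,dx\Big)^{p/2}\Big(\int_\Omega\Theta^p\,dx\Big)^{1-p/2}\le Ce(u)^{p/2}.$$
Using (8) again,
$$\sum_iD_F(u+\theta v_i,u)\le C\theta^p\sum_i\|v_i\|^p\le C\theta^pe(u)^{p/2}.$$

Thus (28) holds with $(q,\kappa)=(2,2/p)$ or $(p,p/2)$, respectively. The value of $\mu$ in Lemma 5(b) satisfies $e_0\mu^{-1/\beta}\le C$, and Theorem 1 completes the proof. ■

These are the exponents that Park [14] obtained for the synchronous method. When $\nu$ and $H/\delta$ are bounded, the stepsize and the estimate are independent of the mesh and of the number of subdomains.

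Next consider the Ginzburg–Landau functional of [17, §7],
$$F(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2+\tfrac14v^4-fv\Big)dx,\qquad d\le3 .$$
The analysis there is local, because $C_2$ depends on an assumed bound for the iterates. Proposition 1(b) gives $\Lambda=17$ with no such bound.

**Corollary 2.** *For this functional, assume (11), (32) with $p=2$, and $\gamma\le1/(50\nu B)$. Then the method converges linearly for every $f\in L^2(\Omega)$ and every starting point. The factor per sweep is $1-\gamma\mu/12$, where $\mu>0$ depends only on $\Omega$, $C_0$, $\|f\|_{L^2}$ and an upper bound for $F(u(0))$.*

**Proof.** The stepsize is admissible because $12\sqrt{17}<50$. The embedding of $H^1_0(\Omega)$ in $L^4(\Omega)$ gives
$$D_F(u+w,u)\le C(1+\|u\|^2+\|w\|^2)\|w\|^2 .$$
Also $\|u-\bar u\|^2\le2e(u)$. Together with (32), these give (28) with $q=2$ and $\kappa=1$. Apply Lemma 5(b) and Theorem 1. ■

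### 7.2 Multigrid methods

For the nodal decomposition on $J$ nested simplicial meshes, almost every point lies in the supports of at most $d+1$ basis functions per level. So engulfing integrands satisfy (E) with $\nu=(d+1)J$.

For uniformly elliptic problems, the second alternative of (12) avoids this dependence on $J$. For such problems, [17, §7.2] obtains (4) and (5) with constants independent of $J$. However, the stepsize there must also be below the reciprocal of the number of active colors, and that number is proportional to $J$ when all levels work at once. Theorem 1 has no such requirement. For fixed $B$, it gives a stepsize $\sigma/(2C_2B)$ and a convergence factor per sweep that are both independent of the number of levels.
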